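# The Minimax Regret of Multi-Player Multi-Armed Bandits with no Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic multi-player bandit problem, $m$ cooperating players share $K>m$ arms for $T$ rounds and earn nothing when they collide. A central controller can achieve regret $O(\sqrt{mKT})$. When the players cannot communicate, even through collisions, the best known bound is $O(mK^{11/2}\sqrt{T\log T})$. We ask how much of this gap is necessary.

We show that no polynomial part of it is. For all $m$, $K$ and $T$ we give an algorithm with regret $\sqrt{mKT}\cdot(KT)^{o(1)}$ in which, with high probability, no two players ever collide. This determines the minimax regret up to a subpolynomial factor whenever $K\ge 2m$. At this rate the players cannot all afford to learn the instance. They instead carry out a hierarchical plan, of which each player learns only the part that it needs.

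## 1 Introduction

An instance of the stochastic multi-player bandit problem is an unknown vector of means $\mathbf p\in[0,1]^K$. In each round $t\le T$, each player $X\in[m]$ pulls an arm $i_t^X$ and observes an independent Bernoulli variable with mean $p_{i^X_t}$. Its reward $r_t(X)$ equals this variable if nobody else pulled that arm, and equals $0$ otherwise. With $p_{(1)}\ge\dots\ge p_{(K)}$ the sorted means, the regret of an algorithm $\mathcal A$ is
$$R_T(\mathcal A;\mathbf p)=T\sum_{j\le m}p_{(j)}-\mathbb E\sum_{t\le T}\sum_{X\le m}r_t(X).$$
The players know $m,K,T$ and their own labels, and they have shared randomness. This is the model of Liu and Sellke [LS22].

### 1.1 The Price of No Communication

What is known about the problem depends on whether information can pass between the players.

1. **Central control.** One learner who chooses all $m$ arms achieves regret $O(\sqrt{mKT})$ [ABL14]. This order is optimal for stochastic rewards as well [LKLS18].
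2. **Implicit communication.** If collisions affect the feedback, deliberate collisions can carry messages [BP19, HCT22, PBJ21]. Gan [Gan26] recently obtained regret $\widetilde O(m^{3/2}\sqrt{KT})$ in this way, even for adversarial rewards.
3. **No communication.** In the model above, nothing that one player does affects what another sees.

In the third setting, Bubeck and Budzinski [BB20] obtained regret $O(\sqrt{T\log T})$ for two players and three arms. Bubeck, Budzinski and Sellke [BBS21] obtained $O(mK^{11/2}\sqrt{T\log T})$ in general. Liu and Sellke [LS22] then determined the gap-dependent trade-offs up to $\mathrm{poly}(K,\log T)$ factors. These results treat the size of the system as a constant, and the bound of [BBS21] is trivial until $T$ exceeds $K^{11}$. This leaves the question:

> *Can many players who never communicate match the minimax regret of a central controller?*

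### 1.2 Main Result

The answer is yes, up to a subpolynomial factor. The lower bound below is standard and is included for completeness. The upper bound is our contribution.

**Theorem 1.** *If $K\ge2m$ and $T\ge K/m$, every algorithm has $\sup_{\mathbf p}R_T(\mathcal A;\mathbf p)\ge\sqrt{mKT}/40$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for all $K>m\ge1$ and $T\ge1$, some algorithm satisfies*
$$\sup_{\mathbf p}R_T(\mathcal A;\mathbf p)\le \sqrt{mKT}\cdot\exp\big(C\log^{0.9}(KT)\big).$$
*On every instance, its players never collide with probability at least $1-1/T$.*

**Remark 1.1.** Since the players do not collide, Theorem 2 holds whatever feedback a collision would produce.

**Remark 1.2.** The overhead is subpolynomial but not polylogarithmic, so [BBS21] remains better when $K$ is fixed and $T\to\infty$. We do not determine the optimal rate when $K-m=o(m)$, and we make no claim about running time.

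### 1.3 Consequences

**Corollary 1.1.** *For $K\ge 2m$ and $T\ge K/m$, the minimax regret with no communication is $\sqrt{mKT}\cdot(KT)^{o(1)}$.*

Permuting the labels at random divides the regret equally among the players, which gives the following.

**Corollary 1.2.** *Let $K=O(m)$ and $T=K^a$ for a fixed $a>0$. Every player can earn an expected average reward within $T^{-1/2+o(1)}$ of the average of the best $m$ means.*

So each player does nearly as well as it would in a two-armed bandit of its own. This includes the case $a<1$, in which each player sees only a vanishing fraction of the arms.

## 2 Lower Bound

*Proof of Theorem 1.* Let $\epsilon=\frac1{10}\sqrt{K/(mT)}$. Give mean $\frac12+\epsilon$ to a uniformly random set $S$ of $m$ arms, and mean $\frac12$ to the rest. Fix one player. Let $\mathbb P_S$ be the law of its history, and let $\mathbb P_0$ be that law when all means equal $\frac12$.

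The other players do not affect its feedback. The chain rule therefore gives $\mathbb E_S\,\mathrm{KL}(\mathbb P_0\|\mathbb P_S)\le4\epsilon^2Tm/K=0.04$. Under $\mathbb P_0$ it pulls an arm of $S$ with probability $m/K\le\frac12$ in each round. By Pinsker's inequality, it does so with average probability at most $\frac34$ under $\mathbb P_S$. The regret is thus at least $mT\epsilon/4$. ∎

## 3 High-Level Overview of the Algorithm

We can afford regret $B=\sqrt{mK/T}$ per round. There are three obstacles.

**The players cannot all learn the instance.** Suppose that $K=2m$ and half of the arms are better than the rest by $r$. A typical player can afford to classify about $Kr/B$ arms. Optimizing within random groups of this size leaves about $\sqrt{mB/r}$ players on bad arms, but we can tolerate only $B/r$. We therefore use a *plan* that rebalances larger and larger groups at finer and finer scales. Few players move at its higher levels, and only the players who might move learn about the large groups.

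**Estimates disagree near decision boundaries.** As in [BB20, BBS21], we randomize the boundaries and pad them in layers. Here the padding is applied to each move separately. A player makes a move only when it is certain that the moves this one depends on are made too. One ambiguous comparison then stops only a few moves.

**Sampling an occupied arm requires its occupant to leave.** To leave cheaply, the occupant must know a good empty arm. Beyond some point good empty arms are too rare for a typical player to locate, and samples stop getting cheaper. The plan then switches to a second hierarchy whose groups cut across those of the first. The earlier work makes these groups unusually well balanced, so they can be smaller and need fewer samples.

Several ingredients have precedents elsewhere. Hierarchical matching goes back to [AKT84], and the two hierarchies resemble the rows and columns of [Lei85]. Computing one piece of a global solution is the idea behind local computation algorithms [RTVX11]. Stabilizing decisions with shared noise is familiar from [KV05, ILPS22]. Lemma 4.1 is a variant of the low-switching-cost assignments of [BKPTW22].

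## 4 Preliminaries for the Algorithm

Set
$$\Lambda=\log(KT),\qquad \lambda=\lceil e^{\Lambda^{0.9}}\rceil,\qquad L=\lceil\Lambda^2\rceil,\qquad B=\sqrt{mK/T}.$$
We assume that $\Lambda$ is large and $B\le m$, since otherwise a fixed assignment proves Theorem 2.

We write $x\lesssim y$ if $x\le\lambda^Cy$ for an absolute constant $C$, and $x\approx y$ if $x\lesssim y\lesssim x$. The constants $C_1,\dots,C_6$ are integers, each sufficiently large in terms of the earlier ones. "W.h.p." means with failure probability $(KT)^{-\omega(1)}$. Let $\Omega$ be the intersection of all the w.h.p. events below. Its complement contributes negligibly to every expectation, and we omit that contribution.

Fix a set $S^*$ of $m$ best arms and let $\theta=p_{(m)}$. This section defines the plan as a function of $\mathbf p$ and the shared randomness. Section 5 explains how the players learn it.

### 4.1 Tables and Trees

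The *scales* are $r_k=(KT)^3\lambda^{-10k}$ for $k\ge 0$, ending two indices after the first with $r_k<B/m$. Put $\nu_k=\sqrt{mB/r_k}$. A *table* of scale $k$ is a vector $z_a=p_a/r_k+\xi_a$, where the $\xi_a$ are independent standard Laplace variables. W.h.p. every Laplace variable we use has absolute value at most $L$.

Consider a set $u$ of arms together with an integer *count* $m_u$. Let $z_{(1)}\ge z_{(2)}\ge\cdots$ be the entries of a table in $u$, extended by $+\infty$ and $-\infty$ at the two ends. The *$y$-window* of the table in $u$ is the interval $[z_{(m_u+y)},z_{(m_u-y+1)}]$.

Each scale has one *test table*. Let $v_k$ be the largest $y$ for which its $y$-window in $[K]$, with count $m$, has length at most $\lambda$. Set $v_k=0$ if there is none. Define
$$N_k=\max(1,v_k/\lambda^{100}),\qquad k_*=\min\{k:N_k<\nu_k\},\qquad \rho=r_{k_*},\qquad n_*=\min_k\max(N_k,\nu_k).$$
The bound on the noise gives the following facts.

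- The sequence $v_k$ is nonincreasing, and $v_0=v_1=\min(m,K-m)$. Also $k_*\ge2$, $n_*=\min(N_{k_*-1},\nu_{k_*})$ and $n_*^2\rho\approx mB$.
- The means $p_{(m-v_k+1)},\dots,p_{(m+v_k)}$ lie within $2\lambda r_k$ of $\theta$.
- At most $v_k$ of the top $m$ arms of any table of scale $k$ lie outside $S^*$. Indeed, if $y$ do, then $p_{(m-y+1)}-p_{(m+y)}\le2Lr_k$.

**The first tree.** Let $H=\lfloor\frac12\log_\lambda m\rfloor$ if this is at least $10$, and let $H=0$ otherwise. The tree $\mathcal T_1$ is the complete $\lambda^2$-ary tree of height $H$, extended above its root by a path up to height $2H$. Each arm is placed at an independent uniform leaf.

We identify a node $u$ with the arms below it. Let $\beta_u$ be the fraction of leaves below it, and call $u$ *full* if $\beta_u=1$. A node of height $i$ has *weight* $n_u=\lambda^{2H-i}$. The weight is roughly the total number of players who will move at that height. We put $\sigma_u=\beta_un_u$, so that $\sigma_u\le\min(n_u,m/n_u)$. If a requested ancestor does not exist, we take the top node.

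**The second tree.** Split the children of every branching node of $\mathcal T_1$ into $\lambda$ equal groups, and label the groups by a random permutation of $[\lambda]$. A leaf receives the word $(y_1,\dots,y_H)$, where $y_t$ labels the group through which it reaches its ancestor of height $t$. The nodes of $\mathcal T_2$ are the following sets of leaves.

- At height $i\le H$: the leaves below a given height-$i$ node of $\mathcal T_1$ that have given $y_1,\dots,y_i$.
- At height $2H-t$, for $0\le t\le H$: all leaves with given $y_1,\dots,y_t$.
- At each further height up to $4H+C_1$: one full node.

Thus $\beta_u=\min(1,\lambda^{i-2H})$ at height $i$. A node of $\mathcal T_1$ of height $j\le H$ meets at most $\lambda^j$ nodes of $\mathcal T_2$ of any given height $i\ge j$.

### 4.2 Constructing the Plan

We first need a stable way to pair players who leave with arms to be entered.

**Lemma 4.1.** *There is a random rule for pairing the elements of two disjoint sets $O,I$ of arms with the following property. Suppose that $|O|=|I|=R$ and that $D$ arms are marked. The rule gives a perfect pairing. For each unmarked $a\in O\cup I$, the probability that its partner can be changed by altering which marked arms lie in $O$ and $I$ is $O(LD/R)$.*

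*Proof.* Put the arms in random order on the wires of a sorting network of depth $O(L)$ [Bat68]. Place labelled tokens on $O$. A comparator moves a lone token to its upper wire and otherwise does nothing. Route $I$ in the same way, and pair tokens that end on the same wire.

The network is monotone and preserves the number of tokens. So in each layer at most $D$ wires have an occupancy that depends on the marked arms. A comparator that avoids these wires acts as a fixed permutation. Any other comparator adds at most two wires of undetermined content. Hence $O(LD)$ outputs are undetermined. The unmarked arms of $O$ are exchangeable, as are those of $I$, and the bound follows. ∎

The plan starts with player $X$ on arm $X$ and has two passes. Pass 1 uses $\mathcal T_1$ and Pass 2 uses $\mathcal T_2$. The count $m_u$ is the number of players in $u$ when the pass begins. The set occupied at the end of Pass 1 is the *base set*.

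A *stage* $s$ consists of a pass, a scale $k$ and a height $i$. We write $r_s=r_k$. Pass 1 has the stages whose weight is at least $\nu_k/\lambda^2$, and Pass 2 has all stages. Stages are ordered by pass, then scale, then height. Their number is $\Sigma=O(\Lambda^{0.2})$, so $2^\Sigma\lesssim1$.

Each stage has an independent *sorting table* of its scale. Each node $u$ of the stage has two kinds of bits.

- The *selection bits* indicate the $m_u$ arms of $u$ that are highest in the sorting table.
- The *test bit* uses two fresh Laplace variables $\eta,\eta'$. The node *passes* if the $\lceil(\lambda^{100}+\eta)\sigma_u\rceil$-window of the test table in $u$ is longer than $\lambda+\eta'/L$.

**The local rule.** A node $u$ is *active* at a stage of scale $k\ge1$ if it passes at some scale $k'\le k$, and none of its $30$ nearest proper ancestors passes at a scale $k'<k$.

The *old bit* of $a\in u$ is its selection bit in the latest earlier active node containing it, among $u$ and the nodes at most $30$ levels below $u$. If there is no such node, the old bit says whether $a$ was occupied when the pass began.

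In an active node, an independent copy of Lemma 4.1 pairs the arms whose bit changes from $1$ to $0$ with those whose bit changes from $0$ to $1$. Each pair is a *move*, in which the player on the first arm goes to the second.

**Weights in Pass 2.** Let $u\in\mathcal T_2$ have height $i$. Suppose that the last active node of Pass 1 above its first leaf has height $j_u$ and scale $k_u-1$. Set
$$n_u=\lambda^{2H-(i+j_u-C_1)/2},\qquad\sigma_u=\beta_un_u.$$
Call $u$ *eligible* if $i\ge j_u+C_1$ and $n_u\ge1$. An ineligible node never passes. An eligible node with $i\le j_u+C_1+10$ passes exactly when $k\ge k_u$. The other eligible nodes use the test above.

We also give each stage a weight $n_s$. In Pass 1 it is the weight of its nodes. In Pass 2 it is
$$n_s=\max\Big(1,\ \lambda^{-2}\min\big(n_*,\sqrt{n_*\lambda^{2H-i}}\big)\Big).$$
In both passes we put $\sigma_s=\max(1,\beta_un_s)$.

### 4.3 Properties of the Plan

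**Lemma 4.2.** *W.h.p. the following hold for every node $u$ and table $z$.*

*(a) If a $y$-window has length at least $1$, then every interval $I$ with $|I|\le100$ in its $100$-neighborhood contains $O(|I|(y+L)+L)$ entries.*

*(b) Let $E$ be the initial set, a superlevel set of another table, or the base set when $z$ is a sorting table of Pass 2. For every real $x$,*
$$\#\{a\in u:|z_a-x|\le2\}=O\big(L+|u\cap(E\triangle\{z>x\})|\big).$$

*Proof.* Condition on the trees. The logarithm of the expected density of entries is $1$-Lipschitz. By Chernoff's bound, the number of entries in every interval is within a factor $2$ of its mean, up to an additive $L$. A unit interval inside the window has at most $2y$ entries, which gives (a).

For (b), condition on $E$ and let $x_0$ be an integer nearest to $x$. Each of the events $z_a>x_0+1$ and $z_a<x_0-1$ has probability at least a constant times $\Pr[|z_a-x_0|\le3]$. One of them puts $a$ in the symmetric difference. Apply Chernoff's bound and a union bound over $E$ and $x_0$. ∎

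A stage of Pass 1 with scale $k\ge1$ is *$h$-near* if
$$N_k\le L^h\lambda^2n_s\qquad\text{and}\qquad n_s\le L^h\lambda^2N_{k-1}.$$
It is *near* if this holds with $\lambda^{0.1}$ in place of $L^h$. Every power $L^h$ or $L^g$ used below is less than $\lambda^{0.1}$. A near stage has $k\le k_*$ and $n_s\gtrsim n_*$. If $s'\le s$ are both near, then $n_s\le\lambda^5n_{s'}$.

The bits of Pass 1 have *margins*.

- The margin of a selection bit is $r_s$ times the distance from the arm's entry to the nearest entry in its node with the opposite bit.
- The margin $\mu$ of a test is $r_s$ times the absolute difference between the two sides of its inequality.

Let $\delta_a$ be $r_s$ times the distance from the test-table entry of $a$ to the nearer end of the tested window. Define $\mathrm{mar}_s(a)$ as the smaller of $\max(\mu,\delta_a)$ and the margin of the selection bit of $a$. It measures how accurately $p_a$ must be known.

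**Lemma 4.3.** *W.h.p. Pass 1 has the following properties. Parts (a) and (b) remain true when we allow arbitrary changes to the bits whose margin is at most $20$ times their scale.*

*(a) Active nodes occur only at $0$-near stages. The successive active nodes containing an arm have nondecreasing heights, and each differs from the previous one by at most one in height and in scale. The last has scale $k_*-1$ or $k_*$, and weight within a factor $\lambda^2$ of $n_*$.*

*(b) In each node, $\lesssim\sigma_s$ arms can move at stage $s$, and they satisfy $|p_a-\theta|\lesssim r_s$. The base set can differ from $S^*$ only inside a set $W_*$ of size $\lesssim n_*$ that is determined by the tables.*

*(c) At a near stage and for $d\le20r_s$, each node has $\lesssim1+\sigma_sd/r_s$ arms with $\mathrm{mar}_s(a)\le d$. Moreover $|p_a-\theta|-2\,\mathrm{mar}_s(a)\lesssim r_s$.*

*Proof.* Let $S_x$ be the top $m+x$ arms of a table of scale $k$. The difference $|S_x\cap u|-|S^*\cap u|$ is a sum of at most $2v_k+|x|$ independent terms, with mean $\beta_ux$. The difference $|S^*\cap u|-m_u$ is a centered sum of at most $2m$ terms, and $\beta_um\le\lambda^2\sigma_u^2$ unless $u$ is full. Bernstein's inequality gives, w.h.p.,
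$$\big||S_x\cap u|-m_u-\beta_ux\big|\le e_u+\beta_u\big(|x|/2+v_k/\lambda\big),\tag{4.1}$$
with $e_u=\lambda^2\sigma_u$. If the arms are ordered by their means, the term $v_k/\lambda$ is absent. For full nodes the left side is zero. We record three consequences, which also hold when $e_u$ is doubled.

**(T)** *The test passes if $v_k\le\lambda^{100}n_u/L$ and fails if $v_k\ge L\lambda^{100}n_u$, in both cases with margin above $20r_k$.* By Lemma 4.2(a), replacing $\lambda$ by $\lambda\pm30$ in the definition of $v_k$ changes $v_k+L$ by a constant factor. Inequality (4.1) then compares the tested window with the global windows.

**(S)** *If $N_k\lesssim n_u$, the selection differs from $S^*$ only inside a set of size $\lesssim n_u$ determined by the table.* Indeed the selection lies between $S_{-x}\cap u$ and $S_x\cap u$ for some $x\approx n_u$, so we may take $(S_x\cup S^*)\setminus(S_{-x}\cap S^*)$. Take $x>v_k$, so that the global $x$-window has length at least $1$. By Lemma 4.2(a), enlarging $x$ also covers the selection bits of margin at most $20r_k$. By Chernoff's bound this set has $\lesssim\sigma_u$ arms in $u$.

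**(N)** *If $u$ is full or $v_{k'}\ge\lambda^{10}n_u$, the $m_u$-th largest mean in $u$ is within $2\lambda r_{k'}$ of $\theta$.* This is (4.1) for the true means, with $x=\pm v_{k'}$.

By (T), the nodes on a leaf-to-root path that have passed form an initial segment of that path. After a scale $k<k_*$, the highest of them has weight between $N_k/L$ and $\lambda LN_k$. After scale $k_*$ its weight is within a factor $\lambda^2$ of $n_*$, and later scales have no stage of this weight. The active nodes at scale $k$ run from the old top of the segment to its new top. This proves (a).

Statement (S) applies at every near stage. So does (N) with $k'=k-1$, because either $N_{k-1}>1$ or the node is full. An arm that moves has an old or a new bit that disagrees with $S^*$. This gives (b). At scale $1$ we use instead that the initial set differs from $S^*$ in at most $2v_1\lesssim n_s$ arms.

The count in (c) follows from Lemma 4.2(a). For selection bits, the last claim follows from (N). For tests, (4.1) shows that the tested window contains $\theta/r_s$ up to an error $L$. An end of the window that is far from $\theta/r_s$ therefore makes $\mu$ correspondingly large. ∎

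**Lemma 4.4.** *W.h.p. every node of $\mathcal T_2$ satisfies (4.1) with $e_u\lesssim1+\sqrt{\beta_un_*}$, and the following hold.*

*(a) Active nodes of Pass 2 have scale $k\ge k_*$ and satisfy $N_k\lesssim n_u\approx n_s$. The successive active nodes containing an arm have nondecreasing heights, with gaps of at most $30$.*

*(b) In both passes, stage $s$ has $\lesssim n_s$ moves. They involve only arms with $|p_a-\theta|\lesssim r_s$.*

*(c) The final assignment has regret $\lesssim B$ per round.*

*Proof.* Let $f$ be the indicator of the base set minus the indicator of $S^*$, and write $f(w)$ for its sum over $w$. Every node $w\in\mathcal T_1$ of height $h\le H$ has $|f(w)|\lesssim\lambda^h$. If $n_w\le n_*/\lambda^2$, no player enters or leaves $w$, and this follows from (4.1). Otherwise $|W_*\cap w|\lesssim1+\beta_wn_*\lesssim\lambda^h$.

Let $u\in\mathcal T_2$ consist of the leaves with prescribed $y_1,\dots,y_t$ below a node $w_0\in\mathcal T_1$. Let $u_h$ be the larger set in which only $y_{h+1},\dots,y_t$ are prescribed, and put $X_h=\lambda^{-h}f(u_h)$. Then $X_0=f(u)$. Also $|X_t|\lesssim1$, since $w_0$ has height $t$ or is full.

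Pass 1 does not use the labels, so we may reveal them from the top down after running it. Then $X_{h-1}-X_h$ is a sum of independent centered terms, one for each height-$h$ node $w\subseteq u_h$. The term of $w$ has size $\lesssim\min(1,\lambda^{-h}|W_*\cap w|)$. The squares of these bounds sum to
$$\lesssim\lambda^{-h}|W_*\cap u_h|\lesssim1+\beta_un_*$$
w.h.p., because $W_*$ is independent of the trees. Hoeffding's inequality gives $|f(u)|\lesssim1+\sqrt{\beta_un_*}$, which proves (4.1). For large $C_1$, eligible nodes may take $e_u=\lambda^2\sigma_u$. So (T), (S) and (N) apply to them.

By Lemma 4.3, the values $j_u$ differ by at most $4$, and $k_u\in\{k_*,k_*+1\}$. A node that uses the test has $n_u\le n_*/\lambda^3$, so by (T) it fails before scale $k_*$. If it passes, so do all nodes that use the test and lie at least six levels below it. Every node of height $C_1+\max_uj_u$ passes by scale $k_*+1$. This proves (a). It also shows that the first active node containing an arm has weight $\approx n_*$, and that each arm lies in an active node at every scale after $k_*$.

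Let $u$ be active at scale $k$, and suppose that it is not full. If $k\le k_*+1$, then $N_{k_*-1}>1$ and $n_u\le\lambda^2n_*$, so (N) applies with $k'=k_*-1$. If $k>k_*+1$, the parent of $u$ used the test at scale $k-1$ and failed it, so (N) applies with $k'=k-1$. In all cases the selection disagrees with $S^*$ only on arms with $|p_a-\theta|\lesssim r_k$. Together with (S) this gives (b). Taking the last scale gives (c). ∎

Because heights never decrease, an active node $u$ contains exactly $m_u$ players, and its old bits describe where they are. So the plan is a valid sequence of assignments.

### 4.4 Stability of the Plan

Fix a *budget* $b\ge B$, a weight $n$ and an integer *grade* $g\ge0$. For a stage $s$ of Pass 1, define the tolerance
$$\tau_s(n)=\min\Big\{\lambda^{-C_3}r_s,\ b\max\Big(\frac1{n_s},\frac{n_s}{mn}\Big)\Big\},\qquad \tau_s(0)=\lambda^{-C_3}r_s.\tag{4.2}$$
A bit of this stage is *doubtful* if its margin is at most $L^g\tau_s(n)$.

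For $w\in\mathcal T_2$, let $U_w$ be the number of its arms whose membership in the base set can be changed by changing doubtful bits. A node $w$ of stage $s$ is *calm* if $U_w\le L^{-g}\sigma_s$ and such changes cannot alter $(j_w,k_w)$. A bit of $w$ is *doubtful* if it can be changed by the following operations together:

- changing every mean by at most $L^gb/n$;
- unless $w$ is full, recomputing $m_w$ with arbitrary memberships for those $U_w$ arms.

A pair $(a,s)$ is *firm* if the local rule gives $a$ the same move at stage $s$, or no move, for all values of the doubtful bits. In Pass 2 we also require that all nodes read by the rule be calm.

Write $s'\prec s$ if $s'$ is in an earlier pass, or if it is a different stage of the same pass with no larger scale index and no larger height. The *history* of $(a,s)$ consists of this pair and, for all $s'\prec s$, the histories of $(a,s')$ and $(a',s')$. Here $a'$ is the partner of $a$ at stage $s$, if it has one. The history of a move is that of the arm it leaves.

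A history has $\lesssim1$ pairs, and a pair lies in $\lesssim1$ histories. The history of a move includes every earlier move involving either of its arms. Firmness becomes harder to satisfy when $g$ or $b$ increases, or when $n$ decreases.

**Lemma 4.5.** *Let $\mathcal F$ be generated by the trees, the test tables and all bits of the plan. Conditionally on $\mathcal F$ the following hold.*

*(a) For a near stage $s$ and $d\le r_s$, each arm has $\mathrm{mar}_s(a)\le d$ with probability $\lesssim d/r_s$. The expected number of such arms in a node is $\lesssim\sigma_sd/r_s$.*

*(b) In Pass 1, a pair $(a,s)$ fails to be firm with probability $\lesssim\tau_s(n)/r_s$.*

*(c) In Pass 2, suppose that $n\le n_s$ and $n\min(r_s,\rho)\ge\lambda b$. A pair $(a,s)$ fails to be firm with probability $\lesssim b/(nr_s)+\omega(a,s)$, where $\sum_a\omega(a,s)\lesssim b/\rho$.*

*Proof.* Given $\mathcal F$, the restrictions of the sorting tables to their nodes, the pairs $(\eta,\eta')$ and the pairing rules are all independent. Given everything else, each of these Laplace variables is conditioned only to lie in a half-line. We use the following fact.

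$(*)$ Such a variable lies in a subinterval of length $\ell\le1$ with probability $O(\ell)$ times the probability that it lies in the unit interval with the same inner endpoint.

Part (a) follows from $(*)$ and Lemma 4.3(c).

For (b), put $\epsilon=\tau_s(n)/r_s$. The local rule reads $\lesssim1$ tests, each doubtful with probability $\lesssim\epsilon$. Suppose that none is doubtful. If the node is inactive, the pair is firm.

Otherwise let $R$ be the number of moves in the node. Apply Lemma 4.2(b) in each of the $\lesssim1$ nodes that supply old bits, with the old and new tables in both roles. It shows that $\lesssim R+1$ arms have an old or new bit whose margin is at most its scale. By $(*)$, the number $D$ of arms with a doubtful old or new bit satisfies
$$\mathbb ED\lesssim(R+1)\epsilon.$$
The arm $a$ is one of them with probability $\lesssim\epsilon$. If it is not, and it does not move, the pair is firm. If it moves, then $R\ge1$ and Lemma 4.1 finishes the proof.

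For (c), note that $n\ge b/\rho\gtrsim n_*^2/m$. By (4.2), the stages of Pass 1 with weight $\approx n_*$ have tolerance $\lesssim b/n_*$. Only their doubtful bits can affect the base set or $(j_w,k_w)$, and only arms of $W_*$ are affected. Hence $(*)$ gives
$$\mathbb EU_w\lesssim(1+\beta_wn_*)\,\frac b{n_*\rho}.\tag{4.3}$$
By $(*)$ and Markov's inequality, each node read by the rule fails to be calm with probability $\lesssim b/(n_s\rho)$. We may assume $r_s\le\rho$, since at coarser scales (T) shows that the tests of calm nodes fail and are not doubtful.

Put $\epsilon=b/(nr_s)$. Changing a count by $U_w$ affects the test no more than changing $\eta$ by $U_w/\sigma_w$. Changing the means affects it no more than changing $\eta'$ by $2L^{g+1}\epsilon$. So by $(*)$ and (4.3), each test is doubtful with probability $\lesssim\epsilon$.

A doubtful selection bit belongs to an arm of one of two kinds. The first kind consists of the $2U_w$ arms nearest in rank to the selection boundary. The second kind consists of the other arms within $2L^g\epsilon$ of the $U_w$-window, or of the boundary when $U_w=0$.

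By $(*)$, a given arm is of the second kind with probability $\lesssim\epsilon$. By Lemma 4.2, the number of arms within distance $1$ of that window is $\lesssim U_w+R+1$. Hence
$$\mathbb ED\lesssim(R+1)\epsilon+\sum_w\mathbb EU_w,$$
where $w$ ranges over the nodes that supply old and new bits.

Now argue as in (b). Let $\omega(a,s)$ be the probability that $a$ is of the first kind or has an undetermined base membership, plus $\sum_w\mathbb EU_w/R$ if $a$ moves. We take $\omega=0$ in inactive nodes. Active nodes have $\beta_wn_*\ge1$, so (4.3) gives $\sum_a\omega(a,s)\lesssim b/\rho$. ∎

## 5 Full Algorithm

Each player keeps the empirical mean $\hat p_a$ of its own samples of each arm. By Hoeffding's inequality, w.h.p. $L/e^2$ samples always give error at most $e$.

The algorithm has one epoch for each budget $b=\lambda^qB,\dots,\lambda B,B$, where $q$ is minimal with $\lambda^qB\ge m$. Put
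$$t_b=\frac{TB}b=\frac{mK}{Bb}\ge\frac{m^2}{b^2}.$$
Every stage has a current budget, which is lowered to $b$ during epoch $b$. No moves are made at a stage before it first receives a budget. After the last epoch, play continues with all budgets equal to $B$ and no further exploration.

### 5.1 Playing a Round

Let $s$ be a stage of Pass 1. Its *blocks* are the nodes $C_4$ levels above its own nodes. The stage is *global* if its block is full.

**Steps.** Exploration is organized in *steps* of $\lceil\lambda^{C_6}t_b\rceil$ rounds. Stage $s$ has $J=O(\Lambda^{0.1})$ *refining steps*, with precisions $d=\lambda^{-C_3}r_s,\lambda^{-C_3-1}r_s,\dots$ reaching below $B/m$. These are followed by one *survey step*.

In each round of a step, fresh shared randomness puts every arm in one of the $M_s=\lceil\sigma_s/\lambda^3\rceil$ *cells* of its block. It also gives the arm a *permit* with probability $\pi$. The step is aimed at the arms with $\phi(a)\le1$, where $\pi$ and $\phi$ are as follows.

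| Step | $\pi$ | $\phi(a)$ |
|---|---|---|
| refining | $\lambda^{-C_5}\min(1,b/(n_sd))$ | $\mathrm{mar}_s(a)/d$ |
| survey | $\lambda^{-C_5}\min(n_s,b/r_s)/K$ | $\lvert p_a-\theta\rvert/(\lambda^{C_2}r_s)$ |

An *$x$-rival* of $a$ is another permitted arm in its cell. In a refining step, the rival must also have $\mathrm{mar}_s\le xr_s$.

**Grades.** List the stages of Pass 1 in order, each preceded by its steps. Then list the stages of Pass 2, by height and then by scale. The $j$-th item of the list has grade $3j$. Let $G=O(\Lambda^{0.3})$ exceed all grades by $3$. The $j$-th step of a stage also has a *nearness index* $h=G(J+1-j)$.

**Safe holes.** An arm is a *$g$-safe hole* for $s$ if all of the following hold:

- the plan leaves it empty just before $s$;
- its mean is at least $\theta-L^{-g}\lambda^{C_2}r_s$;
- its histories at the stages before $s$ are firm at grade $g$, with $n=1$ if $s$ is global and $n=0$ otherwise.

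A block has *enough* safe holes if it has at least $1+L(M_s-1)$. W.h.p., every cell of such a block contains a safe hole in every round.

**Conditions for acting.** The condition $\mathsf{Ready}_g(s)$ concerns every $(G^2+g)$-near stage $s'\le s$, say of scale $k'$. It requires that $N_{k'-1}r_{k'}\ge L^gb$, and that there be enough $g$-safe holes for $s'$ if $s'$ is global.

For a move of stage $s$, the condition $\mathsf{Go}_g$ uses the current budget of $s$ and the weight $n=n_s$. It has three parts.

1. $\mathsf{Ready}_g(s)$ holds. In Pass 2, also $n_sr_s\ge L^g\lambda^{C_3}b$.
2. The history of the move is firm at grade $g$.
3. Suppose that a step of index $h$ is running, for an $(h+g)$-near stage $s'\le s$. Then no move of the history at stage $s'$ or later touches a cell that contains a permitted arm. In a refining step, we count only permitted arms with $\mathrm{mar}_{s'}\le L^g\max(d,\tau_{s'}(n_s))$.

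To *check* a condition is to run a test that rejects if the condition is false, and accepts if a slightly stronger condition is true. The stronger condition has its grade raised by one, its nearness index lowered by one, and its other numerical thresholds tightened by a factor of two. A player rejects if it has not completed the learning that the check requires.

**The rules.** In every round, each player applies the following rules and pulls the last arm they produce.

- **Move.** Starting from its initial arm, it follows its planned moves. It makes each one if its check of $\mathsf{Go}_g$ accepts, where $g$ is the grade of the stage. This determines its *position* before each stage and at the end.

- **Step aside.** Suppose that a step of stage $s$ is running, with grade $g$ and index $h$, and that the player's position before $s$ is a permitted arm $a$. It checks that $s$ is $(h+2)$-near, that $\phi(a)\le4$, that $a$ has no $1$-rival, that $\mathsf{Ready}_{g-1}(s)$ holds, and that some arm of the cell is a $(g-1)$-safe hole. If all checks accept, it goes to that hole.

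- **Visit.** During a step each arm has $A$ tickets, and one of them is drawn at random in each round. The holder of the drawn ticket of a permitted arm $a$ may pull $a$. It must first check that $s$ is $(h+1)$-near, that $\phi(a)\le2$, that $a$ has no $2$-rival, that $\mathsf{Ready}_g(s)$ holds, and that its own position before $s$ has mean at most $\theta+16\lambda^{C_2}r_s$.

### 5.2 Learning the Plan

We use two notions of knowledge.

- A player *knows a set of arms at scale $k$* if its error is at most $\lambda^{-C_3-1}r_k$ on those with $|p_a-\theta|\le\lambda^{C_2}r_k$, and at most $|p_a-\theta|/\lambda$ on the rest. Scales $0$ and $1$ require no samples.
- It *knows stage $s$ to precision $d$* in a node if its error on each arm there is at most $\max(d,\mathrm{mar}_s(a))/100$.

A player's *home* at scale $k$ is the node of $\mathcal T_1$ of height $\max(0,\lceil2H-\log_\lambda\nu_k\rceil)+C_4+60$ above its initial arm.

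A *course* runs a list of steps in order. Each participant has a *territory*, and holds one ticket for every arm in it. In a step it samples the arms of its territory that pass its check on $\phi$.

- A survey of scale $k-1$ takes its knowledge from scale $k-1$ to scale $k$. We use only surveys with $n_sr_s\ge b$.
- A refining step takes its precision from $d$ to $d/\lambda$.

Epoch $b$ first goes through Pass 1. Each scale $k$ begins with course 1 below. Each stage $s$ of that scale then has courses 2 and 3, after which its budget is set to $b$.

1. **Home course.** All players learn their homes at scale $k$, using the surveys of scale $k-1$.
2. **Global course**, if $s$ is global. The territory is $[K]$. All players learn the stages $s'<s$ to precision $\tau_{s'}(1)$.
3. **Elected course.** Players who have checked that $s$ is $(G^2+1)$-near hold an election, described below, in each node of $s$. The territory is the ancestor $C_4+40$ levels up. The elected players learn the stages $s'\le s$ to precision $\tau_{s'}(n_s)$.

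The epoch then goes through the heights $i$ of $\mathcal T_2$. Let $s$ denote any stage of height $i$, and let $j$ be a player's rounded estimate of $2H-\log_\lambda n_*$. An election is held. The following two courses are run for each value of $j$, and then the stages of height $i$ get budget $b$. Here $u^+$ is the node of height $i+30$ that contains the player's position.

4. **Coarse course**, if $i\ge j-2$. The territory is the union of the nodes of $\mathcal T_1$ of height $j+C_4+50$ that meet $u^+$. The elected players learn it at all scales up to $k_*$. They also learn the stages $s'$ of Pass 1 to precision $\tau_{s'}(n_s)$.
5. **Fine course.** The territory is $u^+$. The elected players estimate its arms with $|p_a-\theta|\le\lambda^{C_2}\rho$ to within $b/(\lambda n_s)$. They try every survey, and one of scale $k_*-1$ will suffice.

**Elections.** An election takes place in a node $w$. It uses three nested sets of *$x$-candidates*, for $x=1,2,3$.

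- For a stage $s$ of Pass 1, these are the arms with $\mathrm{mar}_s\le2^{x+1}r_s$, together with the arms that move at $s$ for some values of the bits whose margin is at most $2^{x+1}$ times their scale.
- At height $0$ of Pass 2, $w$ is a leaf. The candidates are its arms that lie in the base set for some values of those bits.
- At height $i\ge1$ of Pass 2, $w$ has height $i-1$. Put $y=L^x\lambda^{C_2}\lceil\sigma_s\rceil$. Call a sorting table *sharp* if its scale is at least $L^{-x}\lambda b/n_s$ and its $y$-window in $w$ has length at least $\lambda/(x+1)$. An arm is a candidate if $|p_a-\theta|\le L^x\lambda^{C_2/2}mB/n_*^2$ and there are sharp tables $z,z'$ with
$$z_a\le z_{(m_w-y+1)}+x,\qquad z'_a\ge z'_{(m_w+y)}-x.$$

The node has $\lceil\lambda^{C_5}\sigma_s\rceil$ *slots*, and each arm is assigned $L$ of them at random. In Pass 2 there is one such family of slots for each $j$, with $\sigma_s$ computed from $j$.

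A player uses its position before the stage or height in question, computed as if no step were running. It checks that this arm is a $2$-candidate. It then computes a set between the $2$-candidates and the $3$-candidates, and claims a slot of its arm that is assigned to no other arm of this set.

The tickets of an arm are indexed by the slots whose territory contains it. In courses 1 and 2 they are indexed by players instead.

### 5.3 Properties of the Algorithm

**Lemma 5.1.** *On $\Omega$ the following hold.*

*(a) A player who knows its homes up to scale $k\le k_*$ can estimate $\theta$ to within $\lambda^{20}r_k$, and $\max(N_k,\nu_k/\lambda^5)$ to within a constant factor. It can therefore check nearness and, when $k=k_*$, estimate $n_*$ to within a constant factor.*

*(b) Knowing a node at scale $k$ implies knowing each near stage of that scale to precision $\lambda^{-C_3}r_k$. Knowledge to precision $d$ determines all bits of margin above $d$. It also determines the maximum of $d$ and any margin to within ten percent.*

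*(c) A player who has reached the goals of its courses can perform the checks of firmness, safety, $\mathsf{Ready}$ and $\mathsf{Go}$.*

*Proof.* Part (a) follows by applying (N), (4.1) and Lemma 4.2(a) to the player's home, whose count is public.

The first claim of (b) follows from Lemma 4.3(c). For the others, an entry at distance $x$ from a relevant order statistic has error at most $(x+\mu')/100$. Here $\mu'$ is the larger of $d$ and the test margin or selection gap, in table units. The order statistic therefore has error at most $\mu'/100$, and the margins are differences of such quantities.

For (c), part (b) lets the player compute a set of Pass 1 bits lying between those doubtful at grade $g$ and those doubtful at grade $g+1$. It knows the values of all other bits that it needs, since tests away from the $0$-near stages are determined by (T).

It can then check calmness. For a calm eligible node, (N) and (4.1) show that arms with $|p_a-\theta|>\lambda^{C_2}\rho$ affect the bits at scales $k\ge k_*$ only through their side of $\theta$. So the fine course gives the same two-sided approximation of the doubtful bits in Pass 2.

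The player now tries all values of the bits in its set. It explores the history backwards, since a firm pair reveals the true partner. Earlier moves stay inside nodes of no greater height, and near stages have the weights noted in Section 4.3. Hence all the nodes and blocks that it needs lie in its territory, or in its home in the case of safe holes. The remaining conditions are covered by (a) and (b). ∎

**Lemma 5.2.** *Let $s$ be near. If $s$ is not global, then w.h.p. all of its blocks have enough $g$-safe holes. If $s$ is global and the plan has a move at stage $s$ or later, then this fails with probability $\lesssim b/(n_sr_s)$ given $\mathcal F$.*

*Proof.* Let $s$ have scale $k$, and consider a block $w$. Call an arm *cheap* if it satisfies the condition on the mean of a safe hole.

If $N_{k-1}>1$, then (4.1) with $x=v_{k-1}$ shows that $w$ has at least $Z=\lceil\lambda\beta_wn_s\rceil$ cheap empty arms before $s$. If $N_{k-1}=1$, the stage is global and $M_s=1$. A later move implies $p_{(m)}-p_{(m+1)}\lesssim r_s$, so there is a cheap empty arm, and we take $Z=1$.

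Fix $Z$ such arms as a function of $\mathcal F$. It suffices to show that each earlier near stage $s'$ spoils the histories of fewer than $Z/(2\Sigma)$ of them.

*Case 1: $\sigma_{s'}\le Z/\lambda^{C_4}$.* Condition also on the pairings after $s'$. This fixes the arms whose firmness at $s'$ matters. The nodes $30$ levels above those of $s'$ behave independently.

By Lemma 4.3(b), each of these nodes contains $\lesssim\sigma_{s'}$ arms that are not firm at $s'$. So each spoils at most $Z/\lambda$ histories. By Lemma 4.5(b) and the choice of $C_3$, the expected total is at most $Z/\lambda$. Chernoff's bound gives the claim w.h.p. If $s$ is not global, this case covers every $s'$.

*Case 2: $\sigma_{s'}>Z/\lambda^{C_4}$.* Now $s$ is global and $\sigma_{s'}\gtrsim Z\gtrsim n_s$. By (4.2),
$$\tau_{s'}(1)\le b/\sigma_{s'}\lesssim b/n_s.$$
Lemma 4.5(b) and Markov's inequality give failure probability $\lesssim b/(n_sr_s)$. ∎

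**Lemma 5.3.** *W.h.p. the following hold in every election, provided that the players' positions are distinct.*

*(a) No slot is claimed twice.*

*(b) A player on a $1$-candidate obtains a slot if it has completed its preceding courses. At heights $i\ge1$ of Pass 2, it must also know $m_w$ to within $\lambda^{C_2-1}\sigma_s$.*

*(c) Suppose that the plan moves a player out of arm $a$ at a stage of Pass 2 with height at least $i\ge1$, and that this stage satisfies part 1 of $\mathsf{Go}_0$. Then $a$ is a $1$-candidate at height $i$.*

*Proof.* Every claimant is on a $2$-candidate and avoids the slots of all other $2$-candidates. This gives (a).

For (b), the stated knowledge suffices to compute sets between consecutive candidate sets. In the third kind of election, (4.1) shows that the windows contain $\theta$ up to the noise, so distant arms matter only through their side of $\theta$.

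It remains to show that there are $\lesssim\sigma_s$ $3$-candidates. W.h.p. each then has a slot shared with no other. For the first two kinds of election this follows from Lemma 4.3.

For the third kind, the top $m_w$ arms of a sharp table differ from the $m_w$ best arms of $w$ in at most $2y$ places. Otherwise two entries in the wrong order would be more than $2L$ apart. A candidate either lies in the top $m_w$ of just one of $z,z'$, or lies within distance $3$ of one of their windows. Lemma 4.2(a) gives the bound.

For (c), the arm $a$ is unselected at the stage of the move, and it is selected in the preceding active node. Both stages have weight $\lesssim n_s$, and their scales have $v_k\lesssim n_s$. By (4.1), their tables are sharp in $w$. By (S), the arm lies outside $S_{-x}$ for the first table and inside $S_x$ for the second, for some $x\lesssim n_s$. Applying (4.1) in $w$ gives the two required inequalities. Lemma 4.4(b) gives the bound on $|p_a-\theta|$. ∎

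The next lemma is where the rate $\sqrt{mKT}$ is used.

**Lemma 5.4.** *W.h.p., a participant whose checks of nearness, readiness and its own position accept collects all the samples that it needs in a step. In Pass 2 we assume here that $n_s\rho\ge b$.*

*Proof.* Suppose that the participant wants $Q$ arms, each to error about $e$. A permitted arm has a $4$-rival with probability at most $1/4$, by Lemma 4.3(c) and the choice of $C_5$.

In each round, the participant considers each wanted arm independently with probability $\min(1,A/(2\pi Q))$. It visits when exactly one considered arm is permitted and has the participant's ticket drawn. Each wanted arm is then sampled with probability $\Omega(1/(A/\pi+Q))$. By Chernoff's bound and the choice of $C_6$, it suffices to prove
$$(A/\pi+Q)/e^2\lesssim t_b.\tag{5.1}$$

Let $\beta$ be the fraction of leaves in the territory. In courses 3 and 4, with $n$ the weight of the stage being prepared,
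$$\beta\lesssim m/n^2,\qquad A\lesssim m/n.\tag{5.2}$$
This is immediate for course 3. For course 4, let $u$ have height $i$. Then $\beta\lesssim\lambda^j\beta_u$ and $A\lesssim\lambda^j\beta_un$, while $\lambda^j\approx m/n_*$ and $\beta_un^2\lesssim n_*$. Course 2 satisfies (5.2) with $n=1$.

*Surveys.* At scale $r$ we have $\pi\approx b/(Kr)$ and $Q\lesssim\beta K$. So (5.1) reduces to
$$\frac A{e^2}\lesssim\frac m{Br},\qquad\frac\beta{e^2}\lesssim\frac m{Bb}.$$

- In course 1, $e\approx r$, $\beta\lesssim r/B$ and $A\lesssim\beta m$. Both bounds follow because $mr\gtrsim b$.
- In course 4, $e\approx r$. Both follow from (5.2) and $nr\ge b$.
- In course 5, $e\approx b/n$, $r\approx\rho$, $An^2\lesssim n_*^2$ and $\beta n^2\lesssim n_*$. Both follow from $n_*^2\rho\approx mB$ and $n_*\le m$.

*Refining steps.* Let the refined stage have weight $n'$ and scale $r$. The step is needed only when its precision $d$ exceeds the tolerance. In that case
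$$d\ge b/n',\qquad d\ge bn'/(mn).$$
We have $e\approx d$ and $\pi\approx b/(n'd)$. Hence
$$\frac A{\pi e^2}\lesssim\frac{mn'}{nbd}\le\frac{m^2}{b^2}.$$
The territory contains $\lesssim1+\beta n'^2/m$ nodes of the refined stage. By Lemma 4.3(c),
$$\frac Q{d^2}\lesssim\frac{\beta n'}{rd}+\frac{1+\beta n'^2/m}{d^2}\lesssim\frac{\beta nm}{rb}+\frac{m^2}{b^2}.$$
This is $\lesssim t_b$ provided that $\beta n\lesssim mr/B$. In course 2 that holds because $r\gtrsim B/m$. In courses 3 and 4 it follows from (5.2) and $nr\gtrsim B$. For course 3 the last inequality follows from $n^2r\gtrsim mB$. ∎

### 5.4 Key Characterization

Call a player *low at $s$* if its position before $s$ has mean at most $\theta+8\lambda^{C_2}r_s$. By Lemma 4.4(b), a player who is low at a stage is low at all earlier near stages. So is a player who reaches the start of a later planned move.

**Lemma 5.5.** *On $\Omega$ the following hold at all times.*

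*(i) Consider a step of stage $s$, with grade $g$ and index $h$, that a course needs and to which Lemma 5.4 applies. If $s$ is $h$-near and $\mathsf{Ready}_{g+1}(s)$ holds, every participant who is low at $s$ completes the step.*

*(ii) A move whose stage has grade $g$ is made if $\mathsf{Go}_{g+1}$ holds, and only if $\mathsf{Go}_g$ holds. If a move is made, so is every move in its history.*

*(iii) No two players collide.*

*Proof.* We use induction on time, and within a round on the grade.

**Part (i).** Readiness at a stage implies readiness at earlier stages and lower grades. Let $s$ have scale $k$. For each $2\le k'\le k$ we have $N_{k'-1}r_{k'}\ge b$. So some $0$-near stage of scale $k'-1$, with weight within a factor $\lambda$ of $N_{k'-1}$, has a usable survey.

The earlier steps of $s$ have larger nearness indices, and lowness passes to earlier stages. By induction the participant has completed everything that its checks require. They accept by Lemma 5.1, and Lemma 5.4 applies.

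**Part (ii).** The "only if" statement is the definition of a check.

Suppose that $\mathsf{Go}_g$ holds for a move. An earlier move in its history has grade $g'\le g-3$. It also has a smaller history, no smaller weight or scale $r$, and no larger budget. So it satisfies $\mathsf{Go}_{g'+1}$ and is made, by induction.

Now suppose that $\mathsf{Go}_{g+1}$ holds. By the previous paragraph, the mover reaches the start of its move. It also did so when the stage received its current budget. We must show that it completed the required courses at that time.

In Pass 1 its arm was a $1$-candidate. So it was elected by Lemma 5.3, and (i) applies.

In Pass 2 we argue by induction on the height of the election. The mover's arm is a $1$-candidate, by Lemma 5.3(c) or, at height $0$, because it lies in the base set. If $\beta_wn_*\le1$, the mover's home determines $m_w$ to within $|W_*\cap w|\lesssim1$. Otherwise the previous coarse course determines $m_w$ to within $U_w\lesssim\sigma_s$, because firmness of the history makes $w$ calm. So the mover was elected at every height up to that of its move, and (i) applies.

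Part 3 of $\mathsf{Go}$ needs one more observation. For a refining step of precision $d$ and index $h$, the mover needs the margins of $s'$ only when $s'$ is $(h+g+1)$-near. It needs them only to precision $\max(d,\tau_{s'}(n_s))$. This precision comes from the earlier steps of $s'$, whose indices are at least $h+G>h+g+1$. Thus the check of $\mathsf{Go}_g$ can be performed, and it accepts.

**Part (iii).** By (ii), a move into an arm is made only if all earlier planned moves involving that arm are made. So the positions are distinct. By Lemma 5.3, every ticket has at most one holder.

Suppose that during a step of stage $s$, some player steps aside from an arm $a$ or visits it. By part 3 of $\mathsf{Go}$, no move at stage $s$ or later touches the cell of $a$. By the conditions on rivals, nobody steps aside from or visits another arm of this cell.

A player who steps aside goes to a $(g-1)$-safe hole, and $\mathsf{Ready}_{g-1}(s)$ holds. Every planned move before $s$ that involves this hole has some grade $g'\le g-3$ and satisfies $\mathsf{Go}_{g'+1}$. All of these moves are made, so the hole is empty.

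It remains to show that if a player visits $a$, then any player $Y$ positioned on $a$ leaves it. The visitor's checks imply that $s$ is $(h+1)$-near, that $\phi(a)\le2$, that $a$ has no $2$-rival, and that $\mathsf{Ready}_g(s)$ holds. The cell contains a $g$-safe hole, by readiness if $s$ is global and by Lemma 5.2 otherwise. These are exactly the stronger conditions under which the checks of $Y$ accept.

The player $Y$ also has the knowledge needed for those checks. It is low at $s$, so by (i) it has completed its home and global courses. In a refining step, $a$ is a $1$-candidate, so $Y$ was elected for $s$. By (i) it has completed the earlier steps of $s$, and so it knows $s$ to precision $d$. Therefore $Y$ steps aside, unless it is itself visiting an arm. ∎

### 5.5 Regret Analysis

**Lemma 5.6.** *The expected regret of each round of epoch $b$ is $\lesssim b$. After the last epoch it is $\lesssim B$.*

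*Proof.* In the first epoch the regret of a round is at most $m\le b$. In later epochs all budgets are $b$ or $\lambda b$. On $\Omega$ there are no collisions, so the regret has three sources.

**The plan.** Its final assignment has regret $\lesssim B$, by Lemma 4.4(c).

**Moves that are not made.** Each omitted move of stage $s$ changes the total mean reward by $\lesssim r_s$, and the stage has $\lesssim n_s$ moves. It suffices to show that the expected number violating $\mathsf{Go}_{g+1}$ is $\lesssim b/r_s$.

We may assume that $n_sr_s$ exceeds $b$ by a sufficiently large power of $\lambda$. Then the numerical conditions in part 1 of $\mathsf{Go}$ hold. Condition on $\mathcal F$ and put $\epsilon=b/(n_sr_s)$. Every near stage $s'\le s$ satisfies
$$n_{s'}\gtrsim n_s,\qquad r_{s'}\ge r_s,\qquad\tau_{s'}(n_s)\lesssim b/n_s.$$

By Lemma 5.2, part 1 fails with probability $\lesssim\epsilon$.

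For part 2, the pairs of stage $s'$ in a history are determined by $\mathcal F$ and the later pairings. These are independent of firmness at $s'$. A history has $\lesssim1$ pairs, and a pair lies in $\lesssim1$ histories. By Lemma 4.5, the expected number of moves that violate part 2 is therefore
$$\lesssim n_s\epsilon+b/\rho\lesssim b/r_s.$$
The term $b/\rho$ occurs only in Pass 2, where $r_s\le\rho$.

For part 3, consider one arm of the history. In a survey step, its cell contains a permitted arm with probability $\lesssim\pi K/n_{s'}\lesssim\epsilon$. In a refining step, Lemma 4.5(a) bounds the corresponding probability by
$$\lesssim\pi\max(d,\tau_{s'}(n_s))/r_{s'}\lesssim\epsilon.$$
Summing over the moves of the stage gives $\lesssim n_s\epsilon=b/r_s$, as required.

**Stepping aside and visiting.** These occur only in a step of a near stage $s$, and each occurrence costs $\lesssim r_s$. Indeed the arm pulled has mean at least $\theta-\lambda^{O(1)}r_s$. By the checks and Lemma 4.4(b), the position given up has mean at most $\theta+\lambda^{O(1)}r_s$.

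Each permitted arm with $\phi(a)\le4$ causes at most two occurrences. In a survey step, the expected number of such arms is at most $\pi K\le b/r_s$. In a refining step, it is $\lesssim\pi n_sd/r_s\le b/r_s$ by Lemma 4.5(a). ∎

*Proof of Theorem 2.* We have $\Pr[\Omega]\ge1-1/T$, and on $\Omega$ there are no collisions by Lemma 5.5.

Epoch $b$ has polylogarithmically many steps, so it lasts $\lesssim t_b$ rounds. By Lemma 5.6 its regret is $\lesssim bt_b=TB$. There are $O(\Lambda^{0.1})$ epochs, and any remaining rounds contribute $\lesssim TB$. The total regret is at most
$$\lambda^{O(1)}TB=\sqrt{mKT}\cdot\exp\big(O(\log^{0.9}(KT))\big).\qquad∎$$
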